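# Training Conditional Random Fields in a Cube-Root Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many full gradient evaluations a deterministic method needs to train an $\ell_2$-regularized conditional random field (CRF). Let $\kappa$ be the squared feature diameter divided by the regularization parameter, and let $H$ be the logarithm of the number of outputs. The answer is $\min\{\sqrt\kappa,(\kappa H)^{1/3}\}$. The cube root is attained by a linearly convergent quasi-Newton method that uses only gradients, tolerates inexact marginals, and has a rate independent of the dimension. For unregularized logistic regression it gives an error of $\tilde O(1/k^3)$ after $k$ gradients. We also prove that randomized methods which process one of the $n$ examples at a time need $\tilde\Omega(\min\{\sqrt{n\kappa},n\kappa^{1/3}\})$ finite-precision inference calls.

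## 1 Introduction

Conditional random fields (Lafferty et al., 2001) are a standard model for predicting sequences, trees and other structured outputs. They are expensive to train because the gradient for each example requires a run of marginal inference, such as the forward-backward algorithm. For this reason Schmidt et al. (2015) compare training methods by counting inference calls. They tabulate the best rates then known for deterministic and stochastic methods, and they show how to make the stochastic average gradient (SAG) method practical for CRFs.

The primal rates in their comparison hold for arbitrary smooth and strongly convex functions. For that class the limits are now known. With condition number $\kappa$, deterministic methods need about $\sqrt\kappa$ passes through the $n$ examples, and randomized methods need about $n+\sqrt{n\kappa}$ single-example gradients (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). However, the functions behind these lower bounds are not CRF objectives. This leaves open how much inference it takes to train a CRF.

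We show that the square root is not the right answer. We give a deterministic method that needs $\tilde O((\kappa H)^{1/3})$ passes and accesses the data exactly as L-BFGS does, through the gradient of the objective. To our knowledge, this is the first dimension-free improvement on the exponent of accelerated gradient for this problem that uses gradients alone, even for binary logistic regression. We then prove that the better of this method and accelerated gradient is optimal among deterministic full-gradient methods, up to logarithmic factors. Finally, we give a lower bound for stochastic methods. When $H$ is logarithmic, it shows that their worst-case advantage disappears at $\kappa\approx n^3$, whereas for general smooth finite sums the advantage persists for all large $\kappa$.

## 2 Conditional Random Fields

Each input $x_i$ has a finite set of outputs $\mathcal Y_i$, and the model is $p(y|x_i,w)\propto\exp(w^TF(x_i,y))$ with $w\in\mathbb R^d$. Training minimizes

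$$f(w)=\ell(w)+\frac\lambda2\|w\|^2,\qquad \ell(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w)=-\log p(y_i|x_i,w).\tag{1}$$

We write $w^*$ for the minimizer and $f^*=f(w^*)$. An *inference call* returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen $i$ and $w$. A *pass* is the $n$ calls that give $f(w)$ and $\nabla f(w)$. Methods see the data only through these calls.

Our bounds use known constants $B$, $\kappa$ and $H$ satisfying

$$\|F(x_i,y)-F(x_i,y')\|\le B\ \text{ for all }i,y,y',\qquad \kappa=B^2/\lambda\ge1,\qquad H\ge\max\{1,f(0)-f^*\}.$$

Each $\nabla f_i$ is $B^2/4$-Lipschitz, so $\kappa$ is the usual worst-case condition number up to a constant. Since $f\ge0$ and $f(0)=\frac1n\sum_i\log|\mathcal Y_i|$, we can always take $H=\max\{1,f(0)\}$. By rescaling $w$, we assume from now on that $B=1$ and $\lambda=1/\kappa$. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors, and $\|\cdot\|$ applied to a matrix is the operator norm.

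The Hessian of $f_i$ is the covariance of the features. This has three consequences, which are all that the upper bound uses.

**Lemma 1.** *There are matrices $M(w)$ with $\nabla^2\ell(w)=M(w)^TM(w)$ such that, for all $v$ and $w$:*

*(a) $\|M(w)\|_F^2\le1/2$;*

*(b) $\nabla^2\ell(v)\preceq e^{\|v-w\|}\nabla^2\ell(w)$;*

*(c) $\|M(v)-M(w)\|_F^2\le f(v)-f(w)-\langle\nabla f(w),v-w\rangle$.*

Part (a) says that the Hessian has few large eigenvalues. Part (b) says that it is nearly constant on small balls. Part (c) says that changing it has a price in terms of the objective.

## 3 Related Work

CRFs are commonly trained with L-BFGS (Sha and Pereira, 2003), online exponentiated gradient (Collins et al., 2008), or SAG (Le Roux et al., 2012; Schmidt et al., 2015). Accelerated variance reduction improves the worst-case rate of SAG (Allen-Zhu, 2017).

Lemma 1(b) is the stability property used by Bach (2010). Carmon et al. (2020) combine this property with the acceleration scheme of Monteiro and Svaiter (2013). Applied to (1), their method takes $\tilde O((\kappa H)^{1/3})$ iterations, but each iteration solves linear systems in the Hessian. Our result shows that all of the linear systems in such a method can be solved with about the same total number of gradients.

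Liu et al. (2023) obtain a cube-root rate for quadratics with bounded trace, where the Hessian never changes. Jiang and Mokhtari (2023) learn a changing Hessian online within an accelerated method. Their rate improves on accelerated gradient once the number of iterations exceeds the dimension.

The closest work is by Karmarkar, O'Carroll and Sidford (2025, 2026a, 2026b). They solve matrix games and the hard-margin classification problem with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching the deterministic lower bound of Kornowski and Shamir (2025). We borrow two ideas from them. The first is that an iteration which fails to make progress should improve a model of the problem. The second, from their prox multi-point method, is to regularize towards past iterates on many time scales so that the model stays useful.

Their methods multiply the data matrix by vectors of their choice on both sides. For a CRF this matrix has one row per output. A gradient evaluation reveals only one weighted average of its rows, with weights given by the model. We therefore need a method that works entirely in parameter space.

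The table lists worst-case numbers of inference calls for (1), without logarithmic factors.

| Method | Inference calls | Type |
|---|---|---|
| Accelerated gradient (Nesterov, 2004) | $n\sqrt\kappa$ | deterministic |
| SAG | $n+\kappa$ | randomized |
| Accelerated variance reduction | $n+\sqrt{n\kappa}$ | randomized |
| This work | $n(\kappa H)^{1/3}$ | deterministic |

## 4 Multi-Scale Proximal Quasi-Newton Method

An accelerated proximal-point method with proximal parameter $\tau$ halves the error in $T\approx\sqrt{\kappa\tau}$ steps. These steps are cheap if we can precondition $\nabla^2f+\tau I$, and by Lemma 1(a) a preconditioner only needs to know about $1/\tau$ directions. The difficulty is that the directions change as we move. We design the momentum so that only about $H/\tau$ changes occur in total. Balancing $T$ against $H/\tau$ gives $T^3\approx\kappa H$.

Let $\Lambda=\log_2(2\kappa H)$, and let $T$ be the smallest power of two with $T\ge64\Lambda(\kappa H)^{1/3}$. Set

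$$m=1+\log_2T,\qquad a=\frac T{8m},\qquad W=1+a\sum_{j=0}^{m-1}2^{-j},\qquad \tau=\frac{aT}{8\kappa}=\frac{T^2}{64m\kappa}.$$

Note that $7\le m=O(\Lambda)$, $1\le a\le W\le3a$ and $\tau\ge\lambda$.

The method runs in phases. A phase starts from a point $z_0$ with $f(z_0)-f^*\le\Delta\le H$, and uses

$$R=\sqrt{8m\kappa\Delta},\qquad \xi=\min\left\{\frac{\sqrt{\Delta/\kappa}}{40},\frac\tau{60}\right\}.$$

Its *levels* are $\tau,2\tau,4\tau,\dots,\sigma_{\max}$, where $\sigma_{\max}$ is the first of these numbers that is at least $120R$.

> **Algorithm 1: One phase**
> 1. Set $x_0=z_0$ and $c_{j,0}=z_0$ for $0\le j<m$. Set $P_\sigma=(\lambda+\sigma)I$ for each level $\sigma$.
> 2. For $t=1,2,\dots$, stopping once $\gamma_1+\dots+\gamma_t\ge T$:
>    - $u_t=\big(x_{t-1}+a\sum_j2^{-j}c_{j,t-1}\big)/W$
>    - $(z_t,\sigma_t)=\mathrm{prox}(u_t)$ and $\gamma_t=\tau/\sigma_t$
>    - $x_t=x_{t-1}+W(z_t-u_t)$
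>    - $c_{j,t}=c_{j,t-1}+2^{-j}\gamma_t(z_t-c_{j,t-1})$ for each $j$
> 3. Return $\sum_t\gamma_tz_t/\sum_t\gamma_t$.

Here $x_t$ is an auxiliary parameter vector, and $c_{j,t}$ is a moving average of the iterates on the time scale $2^j$. A step is given a weight $\gamma_t<1$ when it had to be shortened, a device similar to the momentum damping of Carmon et al. (2022).

### 4.1 Implementation for CRFs

We allow the computed gradient $\tilde\nabla f$ to have error $\|\tilde\nabla f(w)-\nabla f(w)\|\le\delta$. The number $\delta>0$ is also a parameter of the method, even when the gradients are exact.

The proximal step approximately minimizes $f(z)+\frac\sigma2\|z-u\|^2$ by Newton iterations. It lowers $\sigma$ until it reaches $\tau$ or the step is about to leave the region where the Hessian is stable.

> **Algorithm 2: $\mathrm{prox}(u)$**
> 1. Set $z=u$.
> 2. For $\sigma=\sigma_{\max},\sigma_{\max}/2,\dots,\tau$:
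>    - While $g=\tilde\nabla f(z)+\sigma(z-u)$ has $\|g\|>\xi/2$, set $z\leftarrow z-\mathrm{solve}(g,u,\sigma)$.
>    - If $\sigma=\tau$ or $\|z-u\|>1/60$, return $(z,\sigma)$.

### 4.2 Learning the Preconditioners

Algorithm 3 approximately solves $(\nabla^2f(u)+\sigma I)v=b$ from gradient differences. Each iteration either shrinks the residual or finds a direction in which the preconditioner is badly wrong. In the second case it makes a rank-one *update*, which is kept for the rest of the phase. We use the constant $K=4\cdot21^2$.

> **Algorithm 3: $\mathrm{solve}(b,u,\sigma)$, writing $P$ for $P_\sigma$**
> 1. Set $v=0$ and $r=b$.
> 2. While $\|r\|>\|b\|/(60\sqrt\kappa)$:
>    - Set $s=P^{-1}r$ and $h=\sigma s+\frac{\|s\|}{\sqrt\delta}\Big[\tilde\nabla f\big(u+\sqrt\delta\,\tfrac{s}{\|s\|}\big)-\tilde\nabla f(u)\Big]$.
>    - If $h^TP^{-1}h>Ks^Th$, set $P\leftarrow P+hh^T/(s^Th)$ and go to line 1.
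>    - Otherwise, if $s^TPs>Ks^Th$, set $P^{-1}\leftarrow P^{-1}+ss^T/(s^Th)$ and go to line 1.
>    - Otherwise, set $v\leftarrow v+s/K$ and $r\leftarrow r-h/K$.
> 3. Return $v$.

### 4.3 Convergence Analysis

The full method starts at $0$ and runs phases with $\Delta=H,H/2,H/4,\dots$ for as long as $\Delta>\epsilon$. Each phase starts from the output of the previous one.

**Proposition 1.** *There is an absolute constant $c_0$ such that the following holds. Let $\epsilon\in(0,1]$ and $\delta=\epsilon(2\kappa H)^{-c_0}$. Then the method returns $w$ with $f(w)-f^*\le\epsilon$ after*

$$O\!\left((\kappa H)^{1/3}\log^5(2\kappa H)\,\log(2H/\epsilon)\right)$$

*evaluations of $\tilde\nabla f$.*

The proof is in Appendix A. It also shows that a phase makes $\tilde O((\kappa H)^{1/3})$ updates. We can store each $P_\sigma$ and its inverse as a multiple of the identity plus rank-one terms. The memory and the extra work per pass are then $\tilde O(d(\kappa H)^{1/3})$, independent of $n$.

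We note two consequences, stated in the original scaling.

- For chains of length $V$ with a fixed number of states and bounded clique features, $B$ and $H$ are $O(V)$. The bound on the number of passes drops from $\tilde O(V\lambda^{-1/2})$ to $\tilde O(V\lambda^{-1/3})$.
- To minimize the unregularized loss, fix $\rho\ge1/B$ and solve (1) with $\lambda=\epsilon/\rho^2$ to accuracy $\epsilon/2$. This gives $\ell(w)\le\min_{\|v\|\le\rho}\ell(v)+\epsilon$ in $\tilde O((HB^2\rho^2/\epsilon)^{1/3})$ passes. For binary logistic regression $H=1$, so the error decays as $\tilde O(B^2\rho^2/k^3)$ in the number of passes $k$.

## 5 Lower Bounds

In the following result $B=1$ and $\lambda=1/\kappa$. The hard problems have dimension polynomial in $\kappa$.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following hold for all $\kappa\ge e^{20}$.*

*(a) Let $H\ge2\log\kappa$. For every deterministic method that makes at most $c\min\{\sqrt\kappa,(\kappa H)^{1/3}\}$ exact evaluations of $f$ and $\nabla f$, there is a CRF with $\log|\mathcal Y_i|\le H$ on which its output has $f(w)-f^*>1$.*

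*(b) For every deterministic method that makes at most $c(\kappa/\log^2\kappa)^{1/3}$ exact evaluations of $f$ and $\nabla f$, there is a binary logistic regression problem on which its output has $f(w)-f^*>1/\kappa$.*

*(c) Let $n\ge1$, $\delta\in(0,1/2]$ and $\Lambda'=\log(2n\kappa/\delta)$, and suppose that*

$$k=\left\lfloor c\min\{\sqrt{\kappa/n},\,\kappa^{1/3}\}/\Lambda'^{3/2}\right\rfloor\ge1.$$

*For every randomized method that makes at most $nk/16$ inference calls, there are a CRF with $n$ examples and $\log|\mathcal Y_i|=O(\Lambda')$, and an inference routine with value and gradient errors at most $\delta$, on which its output has $f(w)-f^*>1/\kappa$ with probability at least $1/2$.*

We prove this in Appendices B and C. Parts (a) and (b), Proposition 1 and accelerated gradient together show that, for every $H\ge1$, deterministic full-gradient methods have complexity $\tilde\Theta(\min\{\sqrt\kappa,(\kappa H)^{1/3}\})$ at accuracy $1/\kappa$.

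Part (c) allows any sampling scheme and any query points, and it depends on $\delta$ only through the number of correct digits. For $\kappa\ge n^3$, logarithmic $H$ and sufficiently small inverse-polynomial $\delta$, it is matched by Proposition 1 in the same oracle model. For smaller $\kappa$ it agrees with the $\sqrt{n\kappa}$ rate that accelerated variance reduction attains with exact gradients.

## 6 Discussion

The log-partition structure that makes CRF gradients expensive also makes fewer of them necessary. The gain applies whenever full gradients are the unit of cost, as in distributed training where each one is a round of communication. When single examples can be accessed and $\kappa$ is well below $n^3$, stochastic methods still have the better guarantee.

Our results are worst-case statements in terms of $B$. On data where $\ell$ is much smoother than $B^2$, accelerated gradient can have the better bound. The hard instances are not chain-structured, we have not optimized the constants or logarithms, and we report no experiments. For methods that access single examples, the dependence on a large $H$ remains open.

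## Appendix A: Proof of Proposition 1

**Proof of Lemma 1.** Write $p_{i,w}=p(\cdot|x_i,w)$. Let $M(w)$ have one row for each triple $(i,y,y')$, equal to

$$\sqrt{\frac{p_{i,w}(y)\,p_{i,w}(y')}{2n}}\;\big(F(x_i,y)-F(x_i,y')\big)^T.$$

A covariance is half the second moment of the difference of two independent copies, so $M^TM=\nabla^2\ell$. Part (a) follows from $B=1$.

The values $(v-w)^TF(x_i,y)$ lie in an interval of length $\|v-w\|$, so $p_{i,v}\le e^{\|v-w\|}p_{i,w}$. Part (b) follows from $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$.

For (c), apply the inequality $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ to the distributions of the pair $(y,y')$. This gives

$$\|M(v)-M(w)\|_F^2\le\frac1n\sum_i\mathrm{KL}(p_{i,w}\|p_{i,v})=\ell(v)-\ell(w)-\langle\nabla\ell(w),v-w\rangle.$$

Replacing $\ell$ by $f$ only increases the right side. ∎

We now fix a phase with $\epsilon<\Delta\le H$. Call step $t$ *valid* if it terminates with

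$$\|z_t-u_t\|\le\tfrac1{10},\qquad\|\nabla f(z_t)+\sigma_t(z_t-u_t)\|\le\xi,\qquad\text{and either }\sigma_t=\tau\text{ or }\|z_t-u_t\|>\tfrac1{60}.$$

Lemma 5 will show that every step is valid.

Let $\alpha_{j,t}=2^{-j}\gamma_t\in(0,1]$. Let $\pi_{j,0}$ be the point mass at $z_0$, and obtain $\pi_{j,t}$ by scaling $\pi_{j,t-1}$ by $1-\alpha_{j,t}$ and adding mass $\alpha_{j,t}$ at $z_t$. The mean of $\pi_{j,t}$ is $c_{j,t}$. We write $\phi_{j,t}$ and $\bar M_{j,t}$ for the means of $f(z)-f^*$ and $M(z)$ under $\pi_{j,t}$, and $M_t=M(z_t)$.

**Lemma 2.** *If the first $N\ge0$ steps are valid, then $N=O(T)$, $\|u_{N+1}-w^*\|\le R$, and*

$$\sum_{t=1}^N\gamma_t(f(z_t)-f^*)\le\frac{T\Delta}2,\qquad\sum_{t=1}^N\sum_j\alpha_{j,t}\|M_t-\bar M_{j,t-1}\|_F^2\le4m\Delta.\tag{2}$$

*Proof.* Let $\eta=W/\tau$, so that $8\kappa\le T\eta\le24\kappa$. We use the Lyapunov function

$$E_t=\frac{\|x_t-w^*\|^2}{2\eta}+a\sum_j\phi_{j,t}.$$

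Strong convexity gives $E_0\le\kappa\Delta/\eta+am\Delta\le T\Delta/4$.

With $e_t=\nabla f(z_t)+\sigma_t(z_t-u_t)$, the updates can be written as

$$x_t=z_t+a\sum_j2^{-j}(z_t-c_{j,t-1}),\qquad\frac{x_{t-1}-x_t}\eta=\gamma_t(\nabla f(z_t)-e_t).$$

Taking the inner product of the second identity with $x_t-w^*$ gives

$$\frac{\|x_{t-1}-w^*\|^2-\|x_t-w^*\|^2}{2\eta}-\frac{W\tau}2\|z_t-u_t\|^2=\gamma_t\langle\nabla f(z_t)-e_t,\,x_t-w^*\rangle.$$

We expand $\langle\nabla f(z_t),x_t-w^*\rangle$ using the first identity. Convexity gives $\langle\nabla f(z_t),z_t-w^*\rangle\ge f(z_t)-f^*$. Next, apply Lemma 1(c) with $w=z_t$, average over $v\sim\pi_{j,t-1}$, and use Jensen's inequality:

$$\langle\nabla f(z_t),z_t-c_{j,t-1}\rangle\ge f(z_t)-f^*-\phi_{j,t-1}+\|M_t-\bar M_{j,t-1}\|_F^2.$$

Since $\alpha_{j,t}(f(z_t)-f^*-\phi_{j,t-1})=\phi_{j,t}-\phi_{j,t-1}$, we obtain

$$E_t+D_t\le E_{t-1}+\gamma_t\xi\sqrt{2\eta E_t},$$

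where

$$D_t=\gamma_t(f(z_t)-f^*)+a\sum_j\alpha_{j,t}\|M_t-\bar M_{j,t-1}\|_F^2+\frac{W\tau}2\|z_t-u_t\|^2.$$

Let $\bar E=\max_{t\le N}E_t$. The weights $\gamma_t$ sum to at most $2T$, and $\xi^2\le\Delta/(1600\kappa)$. The error terms therefore sum to at most $2T\xi\sqrt{2\eta\bar E}\le\sqrt{T\Delta\bar E/8}$. Hence $\bar E\le T\Delta/4+\sqrt{T\Delta\bar E/8}$, which forces $\bar E\le T\Delta/2$. Summing again gives $\sum_tD_t\le T\Delta/2$, and (2) follows.

At most $T$ steps have $\sigma_t=\tau$, because these have $\gamma_t=1$. Every other step has $D_t\ge W\tau/7200$. Thus $N\le T+O(mH/\tau)=T+O(m^2\kappa H/T^2)=O(T)$.

Finally, $\|x_N-w^*\|^2\le\eta T\Delta\le R^2$ and $\|c_{j,N}-w^*\|^2\le2\kappa\phi_{j,N}\le\kappa T\Delta/a=R^2$. The point $u_{N+1}$ is a convex combination of these points. ∎

We next use (2) to approximate the $M_t$ by a sequence whose changes have small total rank. This sequence appears only in the analysis.

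**Lemma 3.** *Suppose the phase ends after $N$ steps, all valid. There are matrices $\hat M_0=0,\hat M_1,\dots,\hat M_N$ such that, for $t\ge1$,*

$$\|M_t-\hat M_t\|\le2\sqrt{\sigma_t},\qquad\|\hat M_t\|=O(m),\qquad\sum_{t=1}^N\mathrm{rank}(\hat M_t-\hat M_{t-1})=O(m^3H/\tau).$$

*Proof.* Place consecutive half-open intervals $J_1,\dots,J_N$ of lengths $\gamma_1,\dots,\gamma_N$ on the line, starting at $0$. They cover $[0,T)$, and all but the last lie inside it. Let $X(\theta)=M_t$ for $\theta\in J_t$. For each dyadic interval $I\subseteq[0,T)$ of length $2^j$ with $0\le j<m$, let $A_I$ be the average of $X$ on $I$, and let $V_I$ be the average of $\|X-A_I\|_F^2$ on $I$.

We first bound $\sum_IV_I$. Fix $I$ of length $2^j$. The steps for which $J_t$ meets $I$ form a range $t_0\le t\le t_1$, over which $\sum_t\alpha_{j,t}\le(2^j+2)/2^j\le3$. Let

$$S_I=\sum_{t=t_0}^{t_1}\alpha_{j,t}\|M_t-\bar M_{j,t-1}\|_F^2.$$

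Since $\bar M_{j,t}-\bar M_{j,t-1}=\alpha_{j,t}(M_t-\bar M_{j,t-1})$, Cauchy–Schwarz gives $\|\bar M_{j,t-1}-\bar M_{j,t_0-1}\|_F^2\le3S_I$ throughout this range. An average minimizes the mean squared distance, so

$$V_I\le\sum_{t=t_0}^{t_1}\frac{|J_t\cap I|}{|I|}\|M_t-\bar M_{j,t_0-1}\|_F^2\le2S_I+6S_I.$$

Each $J_t$ meets at most two dyadic intervals of each length. By (2), we get $\sum_IV_I\le64m\Delta$.

We now decompose $M_t$. Let $Z_I=A_I-A_{\mathrm{parent}(I)}$, with $Z_{[0,T)}=A_{[0,T)}$. By Jensen's inequality, the two children $I',I''$ of $I$ satisfy $\|Z_{I'}\|_F^2+\|Z_{I''}\|_F^2\le2V_I$.

For $t<N$, let $I_t$ be the unit dyadic interval containing the midpoint of $J_t$. It contains at least half of $J_t$. With $Z_t=M_t-A_{I_t}$, we have

$$M_t=Z_t+\sum_{I\supseteq I_t}Z_I.$$

For $t=N$ we use the single term $Z_N=M_N$. The bound on $\sum_IV_I$ and Lemma 1(a) give

$$\sum_I\|Z_I\|_F^2\le\tfrac12+128m\Delta,\qquad\sum_t\gamma_t\|Z_t\|_F^2\le\tfrac12+128m\Delta.$$

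Discarding the singular values of a matrix $Z$ that are at most $\theta$ changes it by at most $\theta$ in operator norm, and leaves rank at most $\|Z\|_F^2/\theta^2$. Truncate each $Z_I$ at $\sqrt\tau/m$, and each $Z_t$ at $\sqrt{\sigma_t}=\sqrt{\tau/\gamma_t}$. The truncated matrices have total rank $O(m^3H/\tau)$.

Let $\hat M_t$ be the sum of the truncated terms in the decomposition of $M_t$. Its error is at most $\sqrt{\sigma_t}+\sqrt\tau\le2\sqrt{\sigma_t}$. It has at most $m+1$ terms, each of norm at most $\sqrt2$. Each term is used on a consecutive range of steps, so it appears in at most two differences $\hat M_t-\hat M_{t-1}$. ∎

We turn to Algorithm 3. Fix a level $\sigma$, and write $\mu=\lambda+\sigma$ and $Q=\nabla^2f(u)+\sigma I$. Then $\mu I\preceq Q\preceq2\kappa\mu I$.

By Lemma 1(a) and (b), the Hessian changes by at most $\sqrt\delta$ in norm within distance $\sqrt\delta$ of $u$. Adding the gradient errors, every pair $(s,h)$ satisfies

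$$\|h-Qs\|\le3\sqrt\delta\,\|s\|.\tag{3}$$

A scaled reflection maps $s$ to $h-Qs$. Hence $h=\bar Qs$ for a symmetric matrix $\bar Q$ with $\|\bar Q-Q\|\le3\sqrt\delta$. We take $c_0$ large enough that $3\sqrt\delta\le\lambda/2$, so that $Q/2\preceq\bar Q\preceq3Q/2$.

Say that a positive definite matrix $C$ *fits* the pair if $C/20\preceq\bar Q\preceq20C$. In that case

$$s^TCs\le20\,s^Th,\qquad h^TC^{-1}h\le20\,s^Th.\tag{4}$$

Let $\mathrm{dist}(C,C')$ be the sum of $|\log\nu|$ over the eigenvalues $\nu$ of $C^{-1}C'$.

**Lemma 4.** *Split any initial part of the sequence of pairs at level $\sigma$ into consecutive, possibly empty, groups. Suppose $C_t$ fits every pair in group $t$, and let $C_0=\mu I$. Then these pairs cause at most $\sum_t\mathrm{dist}(C_{t-1},C_t)$ updates.*

*Proof.* We use a log-determinant potential, in the spirit of Byrd and Nocedal (1989). Ours is the symmetric divergence studied by Sra (2016),

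$$\psi(P,C)=\log\det\frac{P+C}2-\frac12\log\det P-\frac12\log\det C.$$

It is non-negative by concavity of $\log\det$, and it is zero at the start of the phase. It is unchanged by inverting both arguments or by applying a common congruence.

Consider an update $P\leftarrow P+hh^T/(s^Th)$ on a pair that $C$ fits. It multiplies $\det P$ by $1+h^TP^{-1}h/(s^Th)>K$. By (4), it multiplies $\det(P+C)$ by $1+h^T(P+C)^{-1}h/(s^Th)\le21$. So $\psi$ decreases by at least $\frac12\log K-\log21=\log2$. The same argument with $(P^{-1},C^{-1},s)$ in place of $(P,C,h)$ covers the other update.

Now consider replacing $C$ by $C'$. After a congruence, both are diagonal. Along diagonal matrices,

$$\frac{\partial\psi}{\partial\log C_{kk}}=C_{kk}\,[(P+C)^{-1}]_{kk}-\frac12\in\left[-\frac12,\frac12\right],$$

because $0\preceq(P+C)^{-1}\preceq C^{-1}$. The replacement therefore increases $\psi$ by at most $\frac12\mathrm{dist}(C,C')$. The claim follows from $\log2>1/2$. ∎

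An *attempt* is a run of Algorithm 3 from line 1 until it makes an update or returns.

**Lemma 5.** *For a large enough absolute constant $c_0$, every step is valid and makes $O(\Lambda^2)$ calls to Algorithm 3. Every attempt has $O(\Lambda)$ iterations.*

*Proof.* Suppose the steps before $t$ are valid, and write $u=u_t$. Lemma 2 gives $t=O(T)$. Since $\nabla f$ is $2$-Lipschitz, it also gives $\|\nabla f(u)\|\le2R$.

*The preconditioners have polynomial condition number.* The matrix $Q$ of a step fits all pairs of that step at level $\sigma$. Lemma 1(a) gives $\mathrm{dist}(\mu I,Q)\le\kappa/2$. Apply Lemma 4 with these matrices, inserting $\mu I$ between consecutive steps. It shows that the number $U$ of updates to $P_\sigma$ through step $t$ is at most $\kappa t$.

By Cauchy–Schwarz, $hh^T/(s^Th)\preceq\bar Q$ and $ss^T/(s^Th)\preceq\bar Q^{-1}$. Each update increases only one of $P$ and $P^{-1}$, so

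$$\|P\|\le(1+3\kappa U)\mu,\qquad\|P^{-1}\|\le(1+2U)/\mu.$$

*The linear systems are solved accurately.* In an iteration without an update, using $s^TPs=\|r\|_{P^{-1}}^2$,

$$\|r-h/K\|_{P^{-1}}^2=\|r\|_{P^{-1}}^2-\frac{2s^Th}K+\frac{h^TP^{-1}h}{K^2}\le\|r\|_{P^{-1}}^2-\frac{s^Th}K\le(1-K^{-2})\|r\|_{P^{-1}}^2.$$

Thus an attempt has $O(\Lambda)$ iterations. After $k$ iterations of an attempt we also have $\|s\|\le\|P^{-1}\|(1-K^{-2})^{k/2}\|b\|$. Summing the errors (3) gives

$$\|b-Qv-r\|\le6K\sqrt\delta\,(1+2U)\kappa\|b\|\le\frac{\|b\|}{60\sqrt\kappa}$$

for large $c_0$. The returned vector therefore satisfies $\|Qv-b\|\le\|b\|/(30\sqrt\kappa)$.

*The Newton iterations converge.* Let $G_\sigma(z)=f(z)+\frac\sigma2\|z-u\|^2$. We claim that each level is entered with

$$\|z-u\|\le1/60,\qquad\|\nabla G_\sigma(z)\|\le\min\{\sigma/30,\,4R\}.\tag{5}$$

This holds at $\sigma_{\max}$. Assume it holds at $\sigma$, and take $c_0$ large enough that $\delta\le\xi/(60\sqrt\kappa)$.

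A Newton iteration has $\|g\|>\xi/2$, so $\delta\le\|g\|/(30\sqrt\kappa)$. Its direction $v$ therefore satisfies

$$\|Qv-\nabla G_\sigma(z)\|\le\frac{\|g\|}{15\sqrt\kappa}\le\frac{\|\nabla G_\sigma(z)\|}{14\sqrt\kappa}.$$

Put $\beta=\|\nabla G_\sigma(z)\|_{Q^{-1}}$. Since $Q$ has condition number at most $2\kappa$, we get $\|Qv-\nabla G_\sigma(z)\|_{Q^{-1}}\le\beta/8$ and $\|v\|_Q\le9\beta/8$.

Within distance $1/10$ of $u$, Lemma 1(b) gives $\frac78Q\preceq\nabla^2G_\sigma\preceq\frac98Q$. If $z$ and $z-v$ lie in this ball, then

$$\|\nabla G_\sigma(z-v)\|_{Q^{-1}}\le\frac\beta8+\frac{\|v\|_Q}8\le\frac\beta2.$$

Initially $\beta\le\sqrt\sigma/30$, and always $\|v\|\le\|v\|_Q/\sqrt\sigma$. By induction, all iterates at this level lie within $\frac1{60}+\frac98\cdot\frac2{30}<\frac1{10}$ of $u$, and $\beta$ halves at each iteration. The loop ends after $O(\log(R\sqrt\kappa/\xi))=O(\Lambda)$ iterations, with $\|\nabla G_\sigma(z)\|\le\xi/2+\delta\le\xi$.

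If Algorithm 2 now returns, the step is valid. Otherwise $\|z-u\|\le1/60$, and the next level $\sigma'=\sigma/2$ has $\|\nabla G_{\sigma'}(z)\|\le\xi+\sigma'/60\le\sigma'/30$. Since $\sigma'<120R$, this proves (5) at $\sigma'$. There are $O(\Lambda)$ levels, which gives the bound on the number of calls. ∎

**Proof of Proposition 1.** By Lemmas 2 and 5, a phase ends after $N=O(T)$ valid steps. By (2) and convexity, its output has error at most $\Delta/2$. It remains to count gradients.

Fix a level $\sigma$ and let $C_t=\hat M_t^T\hat M_t+(\lambda+\sigma)I$, with $\hat M_t$ from Lemma 3. Step $t$ uses this level only if $\sigma\ge\sigma_t$. In that case, for every vector $v$,

$$\|M_tv\|^2\le2\|\hat M_tv\|^2+8\sigma\|v\|^2,$$

and the same holds with $M_t$ and $\hat M_t$ exchanged. So $C_t$ is within a factor $9$ of $\nabla^2f(z_t)+\sigma I$ in the semidefinite order. That matrix is within a factor $e^{1/10}$ of $Q$, which is within a factor $2$ of $\bar Q$. Since $18e^{1/10}<20$, the matrix $C_t$ fits every pair of step $t$ at this level.

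The matrix $C_{t-1}^{-1}C_t$ has at most $2\,\mathrm{rank}(\hat M_t-\hat M_{t-1})$ eigenvalues different from $1$. Each has $|\log\nu|\le\log(1+O(\kappa m^2))=O(\Lambda)$. By Lemmas 3 and 4, the number of updates at this level is

$$O(\Lambda m^3H/\tau)=O(\Lambda^5\kappa H/T^2)=O(\Lambda^3(\kappa H)^{1/3}).$$

Over all levels, $O(\Lambda^4(\kappa H)^{1/3})$ attempts end in an update, and $O(T\Lambda^2)$ end in a return. Each attempt uses $O(\Lambda)$ gradients, and Algorithm 2 itself uses $O(T\Lambda^2)$ more. A phase thus uses $O(\Lambda^5(\kappa H)^{1/3})$ gradients, and there are $\lceil\log_2(H/\epsilon)\rceil$ phases. ∎

## Appendix B: Proof of Parts (a) and (b) of Proposition 2

Notation in this appendix and the next is independent of Section 4.

We use the classical resisting oracle of Nemirovski and Yudin (1983). Suppose $\ell$ depends on $w$ through $z_j=\langle u_j,w\rangle$, for at most $2k$ orthonormal vectors $u_j\in\mathbb R^{3k+1}$. Suppose also that it has the *chain property*: whenever $z_j=0$ for all $j\ge t$, we have $\partial\ell/\partial z_j=0$ for all $j>t$.

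Given a deterministic method with $k$ queries, treat its output as query $k+1$. After seeing query $t$, choose $u_t$ orthogonal to the first $t$ queries and to the earlier $u_j$. Choose any remaining $u_j$ orthogonal to all queries and to each other and the earlier $u_j$. The reply to query $t$ depends only on $u_1,\dots,u_t$, so these choices are consistent. The output has $z_j=0$ for all $j>k$.

**Proof of part (a).** Let

$$b=\left\lfloor\min\{H/4,\sqrt{\kappa/432}\}\right\rfloor,\qquad m=\left\lfloor\left(\frac\kappa{432b^2}\right)^{1/3}\right\rfloor,\qquad k=bm.$$

Then $b\ge10$, $m\ge1$ and $k=\Omega(\min\{\sqrt\kappa,(\kappa H)^{1/3}\})$.

Define integers $N_{2k}=m$ and $N_j=\lceil(1+1/m)N_{j+1}\rceil$ for $1\le j<2k$. Put $q_j=N_{j+1}/N_j$, with $q_{2k}=0$. There is one example, and its correct output has feature vector $0$. For each $j$ it has $N_j$ other outputs with feature vector $-(u_j-q_ju_{j+1})/3$. The feature diameter is below $1$, and

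$$\ell(w)=\log\Big(1+\sum_{j=1}^{2k}N_j\,e^{-(z_j-q_jz_{j+1})/3}\Big).$$

If $j\ge2$ and $z_{j-1}=z_j=z_{j+1}=0$, the derivative of the sum in $z_j$ is $(N_{j-1}q_{j-1}-N_j)/3=0$. So the chain property holds. After $k$ queries, the output has $f(w)\ge\log Z$, where $Z=\sum_{j>k}N_j$.

The recursion gives $N_j+m\le(1+1/m)(N_{j+1}+m)$. Hence $N_j\le2me^{2b}$ for all $j$, and $N_j\le2e^bN_{j+k}$ for $j\le k$. The first bound shows that there are at most $5kme^{2b}\le\kappa e^{2b}\le e^H$ outputs. The second shows that $\sum_jN_j\le3e^bZ$. We also have $Z\ge N_{k+1}\ge(1+1/m)^{k-1}\ge2^{b-1}$.

Take $w^\circ=12k\sum_ju_j$. Since $1-q_j\ge1/(2m)$, every exponent at $w^\circ$ is at most $-2b$. Therefore

$$f(w^\circ)\le\log(1+3e^{-b}Z)+\frac{144k^3}\kappa\le\log Z+\log(5\cdot2^{-b})+\frac b3<\log Z-1.\qquad∎$$

**Proof of part (b).** Let $k=\lfloor(\kappa/(256\log^2\kappa))^{1/3}\rfloor\ge1$. Take $n=2k+1$ binary examples. Their losses are $\log(1+e^{-z_1})$ and $\log(1+e^{\pm(z_j-z_{j+1})/2})$ for $1\le j\le k$. Then $B\le1$ and

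$$\Phi(w):=nf(w)-2k\log2=\log(1+e^{-z_1})+2\sum_{j=1}^k\log\cosh\frac{z_j-z_{j+1}}4+\frac{n\|w\|^2}{2\kappa}.$$

The chain property holds, so after $k$ queries the output has $z_{k+1}=0$. If $z_1\le1$, then $\Phi>0.3$. Otherwise, Jensen's inequality gives $\Phi\ge2k\log\cosh\frac1{4k}\ge\frac1{32k}$.

At $w^\circ=(\log\kappa)\sum_{j=1}^{k+1}u_j$, we have $\Phi\le(1+3k^2\log^2\kappa)/\kappa\le\frac1{64k}$. The error of the output is thus at least $1/(64kn)>1/\kappa$. ∎

## Appendix C: Proof of Part (c) of Proposition 2

We hide the links of a chain in random examples, as Carmon et al. (2021) do for the maximum of convex functions. We add many background outputs so that undiscovered links have negligible probability, however large the query is.

**The instance.** Set

$$q=\frac{6k}n+\log_2(8n),\quad\omega=\frac1{2nq},\quad\beta=\frac1{4\sqrt{2\log(32nk^2)}},\quad D=\lceil\kappa\rceil,\quad N=\left\lceil\frac4{\delta\omega^2}\right\rceil,$$

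and let $d=(k+1)D$ and $g=\log(2dN)$. We have $\omega\le1/(12k)$ and $g\ge2$. For $c\le1$, both $g$ and $\beta^{-2}$ are $O(\Lambda')$, and $k^2nq=O(c^2\kappa/\Lambda'^2)$. So for a small enough absolute constant $c$,

$$16k^2g\le\kappa\beta^2\omega.\tag{6}$$

Split the coordinates into $k+1$ blocks of size $D$. Let $u_j$ have independent uniform entries $\pm1/\sqrt D$ on block $j$ and zeros elsewhere, and put $z_j=\beta\langle u_j,w\rangle$. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,n\}$. Example $i$ has the following outputs:

- $N$ background outputs for each of the $2d$ feature vectors $\pm e_l/2$, where the $e_l$ are the coordinate vectors;
- the correct output, with feature vector $\omega\beta u_1$;
- for each $j$ with $i_j=i$, an output called *link $j$*, with feature vector $\beta(u_j-u_{j+1})$.

All feature vectors have norm at most $1/2$, and $\log|\mathcal Y_i|=O(\Lambda')$. With $C(w)=\frac1d\sum_l\cosh(w_l/2)\ge1$, we have

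$$f_i(w)=g-\omega z_1+\log\Big(C(w)+e^{\omega z_1-g}+\sum_{j:\,i_j=i}e^{z_j-z_{j+1}-g}\Big).\tag{7}$$

The inference routine drops link $j$ whenever $\max\{|z_j|,|z_{j+1}|\}\le\|w\|_\infty/4$, and is otherwise exact. Dropped links have total weight at most $ke^{\|w\|_\infty/2}$, while the background has weight at least $Ne^{\|w\|_\infty/2}$. The value and gradient errors are therefore at most $k/N\le\delta$.

**The last block stays hidden.** Consider an idealized routine with a state $t$, initially $1$. On a query to example $i$, it increases $t$ by one if $t\le k$ and $i=i_t$. It then answers like the real routine, except that it also drops all links $j\ge t$. We run the method against this routine and bound three events.

First, while the state is $t$, the history does not depend on $u_{t+1},\dots,u_{k+1}$. Let $w$ be a query or output produced in state $t$, let $j>t$, and let $w^{(j)}$ be block $j$ of $w$. By Hoeffding's inequality, the bound

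$$|z_j|\le\frac{\|w^{(j)}\|}{4\sqrt D}\le\frac{\|w\|_\infty}4\tag{8}$$

fails with probability at most $1/(16nk^2)$. There are at most $2nk^2$ such pairs $(w,j)$, so (8) holds for all of them except with probability $1/8$. When it does, the real routine drops all links beyond the state in which each query is made. The two routines then give the same replies.

Second, until the method queries example $i_t$ in state $t$, its replies do not depend on $i_t$. So the probability that state $t$ is entered and then left within $n/8$ queries is at most $1/8$. Reaching state $k+1$ in $nk/16$ queries requires at least $k/2$ such states. By Markov's inequality, this has probability at most $1/4$.

Third, a binomial variable $X$ satisfies $\Pr(X\ge q)\le2^{-q}$ when $q\ge6\,\mathbb EX$. So every example has at most $q$ links, except with probability $n2^{-q}\le1/8$.

With probability at least $1/2$, then, every example has at most $q$ links and the output of the real run has $|z_{k+1}|\le\|w\|/(4\sqrt\kappa)$.

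**The error is large.** On this event, the logarithm in (7) is at least $\frac1{2q}\sum_{j:\,i_j=i}(z_j-z_{j+1}-g)$, because it is non-negative and at least as large as each summand. Averaging over $i$, the sum telescopes and gives

$$f(w)\ge g-\omega kg-\omega z_{k+1}+\frac{\|w\|^2}{2\kappa}\ge g-\omega kg-\omega.$$

Compare this with $w^\circ=(4kg/\beta)\sum_{j=1}^{k+1}u_j$, where every $z_j$ equals $4kg$. By (6), we have $\|w^\circ\|^2/(2\kappa)\le\omega kg$ and $\log C(w^\circ)\le\|w^\circ\|_\infty^2/8\le\omega g/8$. The remaining terms inside the logarithm in (7) sum to at most $e^{-g/2}+ke^{-g}\le\omega$. Hence

$$f(w^\circ)\le g-4\omega kg+\frac{\omega g}8+\omega+\omega kg\le g-2\omega kg.$$

The error of the output is at least $\omega(kg-1)\ge\omega$, which exceeds $1/\kappa$ by (6). Averaging over the random instance gives a fixed instance on which the method fails with probability at least $1/2$. ∎
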